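# An Elementary Proof of Linear Convergence for ESPRESSO

Claude

*Autonomous unpublished manuscript*

## Abstract

ESPRESSO is a model of tie strength due to Oettershagen and Sarpe. It assigns probabilities to the edges of a graph by minimizing an entropy-regularized relaxation of Strong Triadic Closure. Their main theorem states that the algorithm N-ESPRESSO converges linearly above a spectral threshold on the regularization parameter. We give a short, self-contained proof of this theorem, with the same constants and the same range of parameters. The proof evaluates one constant function at two points and applies Pinsker's inequality. It needs no Hessian, convexity theory, optimality condition, or three-point lemma. With one extra linear term, the argument also gives the guarantee for the sampling-based variant.

## 1 Introduction

Social ties differ in strength, and the strong ones tend to lie in tightly knit groups [8]. *Strong Triadic Closure* (STC) turns this observation into a constraint: two strong edges that share a node must belong to a triangle. Maximizing the number of strong edges under this constraint is NP-hard [12], and linear relaxations have been studied [1].

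Oettershagen and Sarpe [11] instead give each edge a probability of being strong. Their model, ESPRESSO, minimizes an objective $F$ that combines an expected STC cost with entropy. Their main theorem [11, Theorem 3.1] bounds the number of mirror-descent iterations needed to minimize $F$ to a given accuracy. The proof bounds the Hessian of $F$ by that of the negative entropy, which places the algorithm in the framework of relative smoothness [3, 10]. The convergence itself is imported from Lu, Freund, and Nesterov [10, Theorem 3.1].

That general result has several proofs. The one in [10] combines the three-point lemma [6] with monotonicity of the objective values and a weighted sum over the iterations. Shorter versions iterate a one-step inequality, as in Teboulle [13] and in the analysis of approximate gradients in [11]. Zhou, Liang, and Shen [14] view the step as the minimization of the objective plus a modified Bregman divergence, and related viewpoints give linear rates in [7, 9]. These arguments are built for general objectives. To apply them to ESPRESSO, one must still establish the curvature properties of $F$.

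We use the fact that, apart from its entropy, $F$ is exactly quadratic. Adding an explicit correction to $F$ then gives, up to a constant, a multiple of the Kullback–Leibler (KL) divergence to the next iterate. Checking this amounts to comparing linear coefficients, and Pinsker's inequality bounds the correction on both sides.

The rate and the potential function are the standard ones [10, 13], and our correction is the modified divergence of [14] in closed form. The update is the damped mean-field iteration of Baqué et al. [2], who analyze it as a KL-proximal step. Cen, Wei, and Chi [5] combine log-linear updates with Pinsker's inequality for entropy-regularized games. What we add is a shorter derivation of the theorem of [11] from these ingredients. **We make two contributions:**

1. We prove the convergence theorem for N-ESPRESSO in full, without invoking any external result. The entire proof is Appendix A.1.
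2. We obtain the guarantee for the sampling variant N-ESPRESSO-S from the same computation and Bernstein's inequality.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $m\ge1$ edges. A *wedge* is a pair of edges that share a node and do not lie in a common triangle. Let $\mathcal W$ be the set of wedges, and let $|\mathcal W_{\max}|$ be the largest number of wedges containing a single edge. The adjacency matrix $M$ of the *Gallai graph* has $M_{e,e'}=1$ if $\{e,e'\}\in\mathcal W$, and $0$ otherwise. Put $\xi_-=-\lambda_{\min}(M)$, which is nonnegative since $M$ has trace zero. For $x\in\mathbb R^m$, let
$$
\mathrm V(x)=\sum_{\{e,e'\}\in\mathcal W}x_ex_{e'}=\tfrac12\,x^\top Mx .
$$

Throughout, $q\in[0,1]^m$, $p\in(0,1)^m$, and $0\log0=0$. The negative entropy and the logit are
$$
h(q)=\sum_e\big[q_e\log q_e+(1-q_e)\log(1-q_e)\big]\le0,
\qquad
\ell(p)_e=\log\frac{p_e}{1-p_e}.
$$
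The KL divergence is
$$
D(q,p)=\sum_e\Big[q_e\log\frac{q_e}{p_e}+(1-q_e)\log\frac{1-q_e}{1-p_e}\Big]
=h(q)-\langle\ell(p),q\rangle-\sum_e\log(1-p_e). \tag{1}
$$

## 3 Convergence for the ESPRESSO model

**Objective function.** For $\alpha,\lambda,\gamma>0$, the objective of [11] is
$$
F(q)=\alpha\sum_e(1-q_e)+\lambda\mathrm V(q)+\gamma h(q).
$$
Let $p^*$ be a minimizer of $F$ on $[0,1]^m$, which exists by continuity. Any minimizer on the open cube, as considered in [11], is a valid choice. We set
$$
\beta=\frac{\lambda|\mathcal W_{\max}|}{4},\qquad
\gamma_c=\frac{\lambda\xi_-}{4},\qquad
L=\gamma+\beta,\qquad
\mu=\gamma-\gamma_c .
$$

**The algorithm.** N-ESPRESSO starts from $p^0=\frac12\mathbf 1$. It defines $p^{k+1}\in(0,1)^m$ by $\ell(p^{k+1})=\ell(p^k)-\nabla F(p^k)/L$, where $\nabla F(p)=-\alpha\mathbf 1+\lambda Mp+\gamma\ell(p)$. Equivalently,
$$
L\,\ell(p^{k+1})=\beta\,\ell(p^k)+\alpha\mathbf 1-\lambda Mp^k. \tag{2}
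$$

### 3.1 Objective properties

We correct the objective by
$$
\Delta(q,p)=\beta D(q,p)-\lambda\mathrm V(q-p).
$$
The first lemma bounds this correction.

**Lemma 1.** *We have $\gamma_c\le\beta$ and $0\le\Delta(q,p)\le(L-\mu)\,D(q,p)$.*

In the sum $F(q)+\Delta(q,p^k)$, the terms quadratic in $q$ cancel. What remains is $Lh(q)$ plus an affine function, whose linear part is given by the right side of (2). This is the content of the second lemma.

**Lemma 2.** *For every $k\ge0$, the quantity $F(q)+\Delta(q,p^k)-L\,D(q,p^{k+1})$ does not depend on $q$.*

Both proofs are in Appendix A.1.

### 3.2 Optimization

Evaluating Lemma 2 at $q=p^{k+1}$ and at $q=p^*$ gives the main theorem.

**Theorem 3.1** ([11, Theorem 3.1]). *Let $\gamma>\gamma_c$. For every integer $K\ge1$,*
$$
F(p^K)-F(p^*)+L\,D(p^*,p^K)\le\Big(1-\frac\mu L\Big)^K Lm\log2. \tag{3}
$$
*Hence, for $\varepsilon>0$, we have $F(p^K)-F(p^*)\le\varepsilon$ whenever*
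$$
K\ge\frac L\mu\log\frac{Lm\log2}{\varepsilon}.
$$
*If $\gamma=\lambda|\mathcal W_{\max}|/4+\delta$ with $\delta>0$, it suffices that*
$$
K\ge\frac{\lambda|\mathcal W_{\max}|+2\delta}{2\delta}\,
\log\frac{(\lambda|\mathcal W_{\max}|+2\delta)\,m\log2}{2\varepsilon}.
$$

The proof is in Appendix A.1.

**Remark 1.** At least one iteration is necessary, because $F(p^0)-F(p^*)\ge F(p^0)-F(\mathbf 1)$ is unbounded in $\alpha$. Also, the proof is unchanged if $|\mathcal W_{\max}|$ is replaced throughout by any upper bound, such as the degree bound used for N-ESPRESSO-R in [11].

**Comparison with existing proofs.** The direct route through the earlier work [10, 11, 13] reaches the one-step inequality in five stages:

1. Compute the Hessians of $F$ and $h$, and compare them in the semidefinite order.
2. Convert the comparison into upper and lower first-order estimates for $F$.
3. Write the update as a minimization problem and take its optimality condition.
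4. Apply the three-point identity.
5. Add the resulting inequalities so that the gradient terms cancel.

Lemma 1 replaces the first two stages by two scalar inequalities and the definition of $\xi_-$. Lemma 2 replaces the other three by a comparison of coefficients. We never establish or use that $F$ is convex, that $p^*$ is interior or stationary, or that the values $F(p^k)$ decrease.

### 3.3 Randomized gradient computation

Write $\mathcal N(u)$ for the neighborhood of $u$ and $d_u$ for its degree. For an edge $e=\{u,v\}$ with $d_u\le d_v$, let $\chi_e=|\mathcal N(u)\cap\mathcal N(v)|$. The costly part of the gradient is the triangle term $t_e$ in
$$
(Mp)_e=\sum_{e'\ne e,\ e'\cap e\ne\emptyset}p_{e'}-t_e(p),
\qquad
t_e(p)=\sum_{z\in\mathcal N(u)\cap\mathcal N(v)}(p_{uz}+p_{vz}).
$$

**The algorithm.** N-ESPRESSO-S [11] replaces $t_e(p^k)$ by an estimate $\tilde t^k_e$. The estimate is exact when $k=0$ and on edges with few triangles. Otherwise it is the average of $s$ fresh independent copies of a variable $X$. To draw $X$, choose $z\in\mathcal N(u)$ uniformly, and set $X=d_u(p^k_{uz}+p^k_{vz})$ if $z\in\mathcal N(v)$ and $X=0$ if not.

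Given $\tilde\varepsilon>0$ and $\eta\in(0,1)$, the sample size is an integer
$$
s\ge\frac{8d_up_e^+\chi_e+\frac43d_u\tilde\varepsilon}{\tilde\varepsilon^{\,2}}\log\frac{2mK}{\eta}, \tag{4}
$$
where $p_e^+$ is the largest value of $p^k$ on the other edges meeting $e$.

**Theorem 3.2** ([11, Theorem 3.2]). *Let $\gamma>\gamma_c$, $\varepsilon>0$, and $K\ge1$, and suppose that*
$$
K\ge\frac L\mu\log\frac{2Lm\log2}{\varepsilon},
\qquad
\tilde\varepsilon\le\frac{\varepsilon}{2\lambda Km}.
$$
*With probability at least $1-\eta$, the output of N-ESPRESSO-S satisfies $F(p^K)-F(p^*)\le\varepsilon$. If $\gamma=\lambda|\mathcal W_{\max}|/4+\delta$ with $\delta>0$, the condition on $K$ may be replaced by*
$$
K\ge\frac{\lambda|\mathcal W_{\max}|+2\delta}{2\delta}\,
\log\frac{(\lambda|\mathcal W_{\max}|+2\delta)\,m\log2}{\varepsilon}.
$$

The proof is in Appendix A.2.

## 4 Conclusion

The linear convergence of N-ESPRESSO follows from one algebraic identity and Pinsker's inequality, and the same identity handles sampled gradients. The graph enters the convergence argument only through an upper and a lower bound on the quadratic form $\mathrm V$. The argument therefore applies equally to weighted wedges and to edge-dependent values of $\alpha$, with the corresponding constants.

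## A Proofs

### A.1 Proofs for the optimization with N-ESPRESSO

*Proof of Lemma 1.* Let $x=q-p$. Since $t(1-t)\le\frac14$, we have Pinsker's inequality
$$
D(q,p)=\sum_e\int_{q_e}^{p_e}\frac{t-q_e}{t(1-t)}\,dt\ \ge\ 2\|x\|_2^2 .
$$
For any vector $y$, summing $2|y_ey_{e'}|\le y_e^2+y_{e'}^2$ over the wedges gives $|y^\top My|\le|\mathcal W_{\max}|\,\|y\|_2^2$. In particular $\gamma_c\le\beta$. Together with the definition of $\xi_-$, these bounds give
$$
-\gamma_cD(q,p)\le-2\gamma_c\|x\|_2^2\le\lambda\mathrm V(x)\le2\beta\|x\|_2^2\le\beta D(q,p).
$$
Subtract from $\beta D(q,p)$ and use $\beta+\gamma_c=L-\mu$. ∎

*Proof of Lemma 2.* Write $\simeq$ for equality up to a term independent of $q$. We have $\mathrm V(q)-\mathrm V(q-p^k)\simeq\langle Mp^k,q\rangle$. Hence, by (1) and (2),
$$
F(q)+\Delta(q,p^k)\ \simeq\ L\,h(q)-\big\langle\beta\ell(p^k)+\alpha\mathbf 1-\lambda Mp^k,\ q\big\rangle\ \simeq\ L\,D(q,p^{k+1}). \qquad∎
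$$

*Proof of Theorem 3.1.* Put $\rho=1-\mu/L\in[0,1)$ and $\Phi_k=F(p^k)-F(p^*)+L\,D(p^*,p^k)$. Equating the values in Lemma 2 at $q=p^{k+1}$ and $q=p^*$, and then applying Lemma 1, we get
$$
\Phi_{k+1}=\Delta(p^*,p^k)-\Delta(p^{k+1},p^k)\ \le\ \rho L\,D(p^*,p^k). \tag{5}
$$
For $k=0$ the right side is at most $\rho Lm\log2$, since $D(p^*,p^0)=h(p^*)+m\log2$. For $k\ge1$ it is at most $\rho\,\Phi_k$, since $F(p^k)\ge F(p^*)$. This proves (3).

The first iteration bound follows from $D\ge0$ and $\rho^K\le e^{-K\mu/L}$. If $\gamma=\beta+\delta$, then $\mu\ge\delta$ by Lemma 1 and $2L=\lambda|\mathcal W_{\max}|+2\delta$. The second bound then follows from $\rho^K\le e^{-K\delta/L}$. ∎

### A.2 Proofs for N-ESPRESSO-S

We use Bernstein's inequality [4, Eq. (2.10)] in the following form. Let $\bar X$ be the average of $s$ independent copies of $X$, where $|X-\mathbb EX|\le b$ and $\operatorname{Var}X\le\nu$. Then for every $a>0$,
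$$
\mathbb P\big(|\bar X-\mathbb EX|\ge a\big)\le2\exp\Big(-\frac{sa^2}{2\nu+2ba/3}\Big).
$$

*Proof of Theorem 3.2.* The gradient error at iteration $k$ is $\zeta^k=\lambda\big(t(p^k)-\tilde t^k\big)$, so the right side of (2) acquires the term $-\zeta^k$. Lemma 2 therefore holds with $\langle\zeta^k,q\rangle$ added to its expression. The right side of (5) increases by $\langle\zeta^k,p^*-p^{k+1}\rangle\le\|\zeta^k\|_1$, and the same iteration gives
$$
F(p^K)-F(p^*)\le\rho^KLm\log2+\sum_{k=0}^{K-1}\|\zeta^k\|_1. \tag{6}
$$
As in Theorem 3.1, either condition on $K$ makes the first term at most $\varepsilon/2$.

We bound the second term as in [11]. Condition on the iterations before $k$ and consider a sampled edge $e$. Then $0\le X\le2d_u$ and $\mathbb EX=t_e(p^k)\le2p_e^+\chi_e$, so
$$
\operatorname{Var}X\le2d_u\,\mathbb EX\le4d_up_e^+\chi_e .
$$
By Bernstein's inequality and (4), the estimate errs by more than $\tilde\varepsilon$ with probability at most $\eta/(mK)$. A union bound shows that, with probability at least $1-\eta$, all $mK$ estimates are accurate to within $\tilde\varepsilon$. On this event the sum in (6) is at most $K\lambda m\tilde\varepsilon\le\varepsilon/2$. ∎
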